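# Defection or tat-for-tit: the long run of learning by forward looking players

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive agents who are randomly matched to play a finitely repeated Prisoner's Dilemma in which mutual cooperation is efficient. Following Mengel (2008), they sample what earlier opponents did after the same previous round and plan $k\ge2$ rounds ahead. We assume that memory is large relative to the sample, and that interactions are long but no longer than the sample size. As mistakes become rare, for all such games and every $k$, only two paths of play can survive. One is defection throughout. The other is tat-for-tit: mutual defection in the first and last rounds, and mutual cooperation in between. Hence cooperation that starts in the first round, including trigger cooperation, is never stochastically stable. For large $k$, an explicit inequality in the payoffs determines which of the two paths is selected, except where it holds with equality.

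Keywords: Learning, Limited Foresight, Stochastic Stability, Prisoner's Dilemma.
JEL-Classification: C72, C73, D83.

# 1 Introduction

Backward induction predicts defection in every round of the finitely repeated Prisoner's Dilemma, and so does myopic learning. Mengel (2008, 2014) observed that agents between these extremes can behave differently. Her agents learn how opponents react to the recent history of an interaction and plan a few rounds ahead. They can settle on cooperating until shortly before the end. They can also settle on defecting. The central question is therefore which convention is seen in the long run when agents occasionally make mistakes.

We answer this question for agents who condition on the previous round and draw large samples. We assume that mutual cooperation is efficient and that the sizes of memory, sample and interaction satisfy condition (3) below. The results hold from every initial state and for every population size.

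First, for all payoffs and every degree of foresight $k\ge2$, long-run play is concentrated on two paths (Theorem 1). One is perpetual defection. On the other, both players defect in the first round and then cooperate until the last. This is the path of the strategy known as tat-for-tit. Second, for large $k$ we find the exact boundary between the payoffs that select each path (Theorem 2). Third, each path is selected in some games for every $k\ge2$ (Theorem 3).

Two forces explain why cooperation must begin with defection. A permanent punishment is fragile, because a few mistakes persuade a victim that forgiving pays, and forgiveness invites exploitation. A temporary punishment avoids this problem, but it requires that cooperation resume after mutual defection. If mutual defection follows only mistakes, then some of its occurrences come just before the last round, when nobody resumes cooperating. Agents eventually unlearn the convention. An opening round of mutual defection keeps it in use in every interaction.

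These findings change the picture in Mengel (2008). Her Claim 1 asserts that cooperation never increases during an interaction in an absorbing set. Her Proposition 3 places the stochastically stable states among those with full defection or trigger cooperation. Tat-for-tit is a counterexample to both assertions, already for $k=2$, where our decision rule coincides with hers. Her sufficient condition for trigger cooperation bounds the sample size from above, and we do not examine that range.

Tat-for-tit comes from the literature on automata with complexity costs. There, punishment states must be used on the equilibrium path (Rubinstein, 1986; Abreu and Rubinstein, 1988; Binmore and Samuelson, 1992). Stochastic stability with lexicographic complexity costs selects defection, however (Volij, 2002). Our agents bear no complexity costs, and we know of no earlier learning process shown to select tat-for-tit. After its first round the strategy is win-stay, lose-shift (Nowak and Sigmund, 1993). Meylahn and Schäfer (2026) propose a heuristic boundary between that strategy and defection for Q-learners. Norman (2007) and Jindani (2022) select efficient equilibria of infinitely repeated games with other learning rules. Jehiel (2001) obtains cooperation from limited foresight in an equilibrium model.

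Our methods build on the reuse of samples in Young (1993), and on evolution through single mutations in Nöldeke and Samuelson (1993) and Ellison (2000). The additional difficulty is that beliefs at different histories are revised at rates of different orders.

Section 2 describes the model, Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

# 2 The Model

**The Game:** There are two classes of $N\ge1$ agents each. At every date one agent from each class is drawn uniformly at random. The two play a *match* of $T$ rounds with stage payoffs $u$ given by

$$
\begin{array}{|c|c|c|}\hline & C & D\\ \hline C & 1,\,1 & -\ell,\,1+g\\ \hline D & 1+g,\,-\ell & 0,\,0\\ \hline\end{array}\tag{1}
$$

We assume $g,\ell>0$ and $g<1+\ell$, so that mutual cooperation maximizes the sum of payoffs.

**Beliefs:** An agent's *history* $H\in\{\varnothing,CC,CD,DC,DD\}$ is the outcome of the previous round of her current match, with her own action first. For each $H$ she keeps a *list* of the last $m$ actions her opponents took when her history was $H$. Lists are updated after each round and carried from match to match. In every round she draws $\rho$ entries from each list, uniformly and without replacement. Her belief $p_H$ is the share of $C$ in the sample from list $H$.

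**Action Choice:** Given a belief $p$, let $V_0=0$ and

$$
V_r(H)=\max_{a\in\{C,D\}}\Big\{p_H\big[u(aC)+V_{r-1}(aC)\big]+(1-p_H)\big[u(aD)+V_{r-1}(aD)\big]\Big\}.\tag{2}
$$

In round $t$ the agent's *horizon* is $r=\min\{k,T-t+1\}$, where $k\ge2$. She *intends* a maximizer in (2), tossing a coin if indifferent. With probability $\varepsilon$, independently across decisions, she makes a *mistake* and takes the other action.

This is Mengel's model with histories of length one and one match at a time, except that (2) allows contingent plans. For $k=2$ this makes no difference, since the last planned action is always $D$.

**Sizes:** We assume

$$
m\ge K\rho,\qquad K\,m/\rho\le T\le\rho.\tag{3}
$$

The first inequality is incomplete sampling, as in Young (1993). The second keeps last rounds from dominating a sample, as does Mengel's condition C2. The third ensures that memory spans many matches. One can satisfy (3) by fixing $m/\rho$ and $T$ and taking $\rho$ large.

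A statement holds *for large $K$* if there is a $K$ such that it holds whenever (3) does. Here $K$ may depend on $g,\ell,k,N$ and on any constants in the statement.

**State:** The state is the collection of all lists between matches. A state is *absorbing* if no mistake-free match changes it. For $\varepsilon>0$, one fixed sequence of matches can overwrite every list, so there is a unique stationary distribution $\pi_\varepsilon$. Let $f_\varepsilon(\omega)$ be the long-run share of matches whose path of play is $\omega$. It does not depend on the initial state. We say that $\omega$ is *selected* if $f_\varepsilon(\omega)\to1$ as $\varepsilon\to0$.

**Techniques:** Every history is visited at a rate of order at least $\varepsilon^2$. We measure transitions in a way that makes waiting for such visits free.

**Definition** State $s$ *leads to $s'$ at price $a$* if, for some $c>0$ and all small $\varepsilon$, the process started at $s$ reaches $s'$ within $\varepsilon^{-2}/c$ matches with probability at least $c\varepsilon^a$.

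Prices add along finite chains of transitions. A finite sequence of matches with $e$ mistakes has price $e$, and in it we may prescribe the pairs, the samples and the resolution of ties.

# 3 Results

## 3.1 Absorbing States

Three states organize the analysis. In each, all agents have the lists shown below.

| State | $\varnothing$ | $CC$ | $CD$ | $DC$ | $DD$ | Path |
|---|---|---|---|---|---|---|
| $s_{\rm def}$ | $D$ | $D$ | $D$ | $D$ | $D$ | $\omega_{\rm def}=(DD,\dots,DD)$ |
| $s_{\rm grim}$ | $C$ | $C$ | $D$ | $D$ | $D$ | $\omega_{\rm grim}=(CC,\dots,CC,DD)$ |
| $s_{\rm tat}$ | $D$ | $C$ | $D$ | $D$ | $C$ | $\omega_{\rm tat}=(DD,CC,\dots,CC,DD)$ |

In the last two states the $CC$ list is the one produced by repeating the path, so it also contains one last-round $D$ per match. For large $K$, Lemma 1 in the Appendix shows that $s_{\rm def}$ and $s_{\rm grim}$ are absorbing, and that $s_{\rm tat}$ is absorbing if $g<1$ or $k=2$. There are many other absorbing states, but they are cheap to leave.

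**Proposition 1** *Fix $\eta>0$. For large $K$, every state leads at price $\eta\rho$ to one of $s_{\rm def}$, $s_{\rm grim}$, $s_{\rm tat}$. If $g\ge1$ and $k\ge3$, it leads at this price to one of the first two.*

**Proof.** Appendix. ■

## 3.2 Stochastically Stable Play

**Theorem 1** *For every game (1), every $k\ge2$ and every $N$, for large $K$,*

$$
\lim_{\varepsilon\to0}\big[f_\varepsilon(\omega_{\rm def})+f_\varepsilon(\omega_{\rm tat})\big]=1 .
$$

*If $g\ge1$ and $k\ge3$, then $\omega_{\rm def}$ is selected.*

**Proof.** Appendix. ■

Trigger cooperation disappears however small the temptation and the risk are. Consider the evidence an agent needs before she cooperates with someone who has just defected. In $s_{\rm grim}$ she already believes that mutual cooperation, once restored, will last. She therefore needs strictly less evidence than in $s_{\rm def}$. So punishment breaks down in $s_{\rm grim}$ sooner than anyone starts to cooperate in $s_{\rm def}$.

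It remains to compare defection with tat-for-tit. For $g<1$ let $x^*$ be the smaller root of

$$
(2+2g+\ell)x^2-(4+g+3\ell)x+(1-g)=0.\tag{4}
$$

The left side is positive at $0$ and negative at $0.3(1-g)$, so $0<x^*<0.3(1-g)$. Define

$$
\psi(x)=(1+g)x(1-x)-gx-\ell(1-x).\tag{5}
$$

**Theorem 2** *Let $g<1$. There is $k_0=k_0(g,\ell,N)$ such that, for each $k\ge k_0$ and for large $K$:*

*(i) if $\psi(x^*)>0$, then $\omega_{\rm tat}$ is selected;*

*(ii) if $\psi(x^*)<0$, then $\omega_{\rm def}$ is selected.*

**Proof.** Appendix. ■

The root $x^*$ is the share of defections after mutual cooperation that makes a far-sighted agent abandon tat-for-tit. The function $\psi$ concerns an agent in $s_{\rm def}$ who comes to believe that unilateral cooperation is rewarded with probability $x$. If $\psi(x)>0$, she is willing to cooperate unilaterally *twice in a row*. Doing so teaches her opponents that cooperators stay cooperative, and far-sighted opponents then need very little evidence before they experiment themselves. The criterion asks which of these two changes of belief takes fewer mistakes.

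Neither outcome requires much foresight.

**Theorem 3** *Fix $g<1$, $k\ge2$ and $N$. There are $0<\ell_-<\ell_+$ such that, for large $K$, $\omega_{\rm tat}$ is selected if $\ell<\ell_-$ and $\omega_{\rm def}$ is selected if $\ell>\ell_+$.*

**Proof.** Appendix. ■

## 3.3 Applications

Suppose that cooperating costs $c$ and gives the opponent $b>c$. Then $g=\ell=c/(b-c)$. For large $k$, Theorems 1 and 2 select tat-for-tit when $b/c$ exceeds a threshold of about $6.44$, and defection when it is below that threshold.

The payoffs in Andreoni and Miller (1993) correspond to $g=5/3$ and $\ell=4/3$. Mengel fits their data with $k=5$. With these payoffs and this foresight, and under (3), trigger cooperation is absorbing but defection is selected. The theorem does not cover her calibration with ten rounds and small samples.

# 4 Conclusions

With one-round histories and large samples, limited foresight can produce cooperation in almost every round of a finitely repeated Prisoner's Dilemma. In the long run it does so in only one way, which begins with mutual defection.

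We have not located the boundary between the two outcomes for small $k$, nor treated the case $\psi(x^*)=0$. Longer histories and small samples also remain open.

# A Appendix: Proofs

Put $G=1+g$, $\gamma=g/G$ and $\kappa=\ell/G$. In counts of entries, rounds or mistakes, the constants in $O(\cdot)$ do not depend on $m,\rho,T,K$. In probability estimates, constants may depend on everything except $\varepsilon$.

## A.1 Best Responses

Write $q=p_{CD}$ and $z=p_{DC}$. At horizon $n+1$ the advantage of $C$ over $D$ is

$$
\Delta=p_H\alpha_n+(1-p_H)\beta_n,\qquad
\begin{aligned}\alpha_n&=V_n(CC)-V_n(DC)-g,\\ \beta_n&=V_n(CD)-V_n(DD)-\ell.\end{aligned}
$$

We also use

$$
P_n=1+\ell+V_n(CC)-V_n(CD),\quad Q_n=G+V_n(DC)-V_n(DD),\quad J_n=1+V_n(CC)-V_n(DD).
$$

Net of $V_n(DD)$, action $C$ is worth $J_n-(1-p_H)P_n$ and action $D$ is worth $p_HQ_n$. The values $V_n$ are nonnegative and nondecreasing in $n$, because $D$ can be appended to any plan.

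A belief is *pure* if its coordinates are $0$ or $1$. We write it as the string $p_{CC}\,p_{CD}\,p_{DC}\,p_{DD}$ and specify $p_\varnothing$ separately. An agent *expects* $C$ if $p_H=1$ and expects $D$ if $p_H=0$.

**Lemma 1** *Consider history $H$ and horizon $r$.*

*(a) If $p_H=q=0$, then $D$ is strictly optimal.*

*(b) Under a pure belief, $C$ can be optimal when $C$ is expected only if $(p_{CC},z)=(1,0)$. It can be optimal when $D$ is expected only if $(q,p_{DD})=(1,0)$.*

*(c) If $p_H=p_{DD}=0$, then $C$ is optimal if and only if $V_{r-1}(CD)\ge\ell$.*

*(d) Let $p_H=p_{CC}=1$, $z=0$ and $r\ge2$. If $r=2$, or $g<1$, or $p_{DD}=0$, then $C$ is strictly optimal.*

*(e) Under $1001$ or $1101$, if $g\ge1$ and $r\ge3$, then $D$ is optimal when $C$ is expected.*

**Proof.** (a) From $CD$ the agent earns nothing positive before reaching $DD$. Hence $V_n(CD)\le V_n(DD)$ and $\beta_n<0$.

(b) If $p_H=z=1$, only constant defection earns $G$ in every round. If $p_H=q=0$, use (a). In the other excluded cases both actions lead to the same expectation in the next round, so the stage payoff decides.

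(c) Action $C$ yields $c_r=V_{r-1}(CD)-\ell$, which is nondecreasing in $r$. Action $D$ yields $\max\{0,c_1,\dots,c_{r-1}\}$.

(d) Cooperating until the last planned round yields $r+g$. Take any realization of a plan that starts with $D$, and let $n\ge1$ be its number of $DC$ rounds. The opponent defects after each of them. If $n=1$, the payoff is at most $r+g-1$. If $n\ge2$, then $r\ge3$ and the payoff is at most $r+ng-(n-1)$. If also $p_{DD}=0$, there is a $CD$ round between any two $DC$ rounds, and the bound improves to $r+ng-(n-1)(1+\ell)$. In each case the payoff is below $r+g$.

(e) By (b), an optimal plan consists of blocks $C$, each worth $1$, and blocks $DD$, each worth $1+g\ge2$, possibly followed by a final $D$. Move a block $DD$ to the front. If there is none, replace the first two $C$'s by one. ■

Call a belief *calm* if $p_{DD}=0$ and $V_{k-1}(CD)<\ell$. By (c), a calm agent who expects $D$ defects at every horizon. Every belief with $q=p_{DD}=0$ is calm.

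Call a pure belief *trusting* if $(p_{CC},z)=(1,0)$ and at least one of $k=2$, $g<1$, $p_{DD}=0$ holds. A trusting agent who expects $C$ cooperates at every horizon $r\ge2$. Under any other pure belief, $D$ is optimal at horizon $k$ when $C$ is expected.

Let $|p|$ be the sum of the five coordinates of $p$. Let $q_0$ be the unique zero in $(0,1)$ of the concave function $\varphi(x)=x+(1-x)(Gx-\ell)$.

**Lemma 2** *(a) There is $\nu_0\in(q_0,1)$ such that $D$ is strictly optimal at all histories and horizons under any one of these conditions:*

- $|p|\le\nu_0$;
- $|p|<\min\{\kappa,1/2\}$;
- $p_{CC}+q+z<\min\{\kappa,\gamma\}$.

*(b) Let $|p|\le\nu$, where $G\nu\le1/3$, $\nu<\kappa+\gamma$ and $\psi(\nu)<0$. Then $D$ is strictly optimal at $CD$ at all horizons. If $C$ is optimal at some history and some horizon $r\le k$, then*

$$
q(1+z+\dots+z^{k-2})\ge\kappa.\tag{6}
$$

**Proof.** (a) Use induction on the horizon. If $D$ is optimal everywhere up to horizon $n$, then $V_n(H)=\text{const}+p_HW_n$, where

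$$
W_n=G\sum_{j<n}(z-p_{DD})^j\in[0,\Lambda],\qquad \Lambda=G/(1-z).
$$

Hence

$$
\alpha_n\le Gp_{CC}-g,\qquad \beta_n\le\Lambda q-\ell\le G(q+z)-\ell.\tag{7}
$$

Under the third condition both bounds are negative. Under the second, $p_H\le1-p_H$ gives $\Delta\le(1-p_H)(G|p|-\ell)<0$.

If $|p|\le\nu$, then $\Delta\le p_H(G\nu-g)+(1-p_H)(G\nu-\ell)$ with $p_H\in[0,\nu]$. At $\nu=q_0$ the values at the two endpoints are $-q_0/(1-q_0)$ and $-Gq_0(1-q_0)$. They remain negative for some $\nu_0>q_0$.

(b) We show by induction that $V_n(H)$ is a function of $p_H$ whose slopes on $[0,\nu]$ lie in $[0,\Lambda]$. This property implies (7), and so $\alpha_n+\beta_n\le G\nu-g-\ell<0$. Since $\Lambda\nu\le1/2$, it also gives $P_n>0$ and $0<Q_n\le G+\Lambda z=\Lambda$.

If $\beta_n<0$, then $\Delta<0$ for all $p_H\le1/2$, and the next slope is $Q_n$. If $\beta_n\ge0$, then $P_n=Q_n+\alpha_n-\beta_n<Q_n$. In both cases the induction continues.

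On $[0,\nu]$ we have $\psi'(x)=1+\ell-2Gx\ge G\nu$. So at $CD$, (7) gives

$$
\Delta\le\psi(q)+G\nu(p_{CC}+z)\le\psi(q+p_{CC}+z)\le\psi(\nu)<0.
$$

Finally, at the first horizon $n+1$ at which $C$ is optimal somewhere, we have $0\le\beta_n=(q-p_{DD})W_n-\ell$. Since $0\le W_n\le G\sum_{j<n}z^j$, this gives (6). ■

Let $\sigma$ be the rule that plays $C$ at $CC$ and $DD$, and $D$ at the other three histories. The belief describing an opponent who follows $\sigma$ is $1001$ with $p_\varnothing=0$. Write $x=1-p_{CC}$ and $y=1-p_{DD}$, and let

$$
d(p)=x+y+q+z+p_\varnothing .
$$

Call $\nu\in(0,1)$ *safe* if both of the following hold whenever $d(p)\le\nu$:

- $\sigma$ is strictly optimal at every history at horizon $k$;
- if $x=0$, it is strictly optimal at every history at all horizons $2,\dots,k$.

**Lemma 3** *Let $g<1$.*

*(a) If $\ell\le1/2$ and $0<\nu<\min\{x^*,1/4\}$, then $\nu$ is safe for all large $k$.*

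*(b) If $x>x^*$ is close enough to $x^*$ and $y=q=z=0$, then for all large $k$, $D$ is strictly optimal at $CC$ at horizon $k$.*

**Proof.** Define

$$
F(t)=1-g(1-t)-(2+\ell)\frac{t(3-t)}{1+2t}.
$$

This is the polynomial (4) divided by $1+2t$. So $F>0$ on $[0,x^*)$. Also $F'\le g-2<-1$ on $[0,1/4]$.

Applying $\sigma$ for one round transforms $(J,P,Q)$ into

$$
J'=1+(y-x)P,\qquad P'=1+\ell+J-xP-qQ,\qquad Q'=G+zQ-J+yP.\tag{8}
$$

*Step 1: all horizons when $x=0$.* Under the assumptions of (a), $F(\nu)>0$ gives $1-g>(\frac{11}3-g)\nu$. Put $E_n=J_n-yP_n$. We claim that, for all $n\ge1$,

$$
1\le J_n\le1+\tfrac72y,\qquad 2+\ell-q\le P_n\le3+\ell,\qquad |Q_n|<1,\qquad |E_n-1|\le\tfrac32y,
$$

and that $E_n>(1-y)Q_n$. For $n=1$ this follows from $J_1=1+Gy$, $P_1=1+\ell+G(1-q)$ and $Q_1=G(y+z)$.

The claim for $n$ makes $\sigma$ strictly optimal at horizon $n+1$. At $CC$ the advantage of $C$ is $J_n-Q_n>0$. At $DD$ it is $E_n-(1-y)Q_n>0$. At the other histories it is

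$$
E_n-p_HQ_n-(1-p_H-y)P_n\le-1+\tfrac72y+3p_H+q\le-1+4\nu<0.
$$

So (8) applies. It gives the bounds on $J_{n+1}$ and $P_{n+1}$, and then the bound on $E_{n+1}=1+y(P_n-P_{n+1})$. It also gives $|Q_{n+1}|\le g+z+\frac32y<1$. Therefore

$$
E_{n+1}-(1-y)Q_{n+1}\ge1-g-(3-g)y-z>0,
$$

which completes the induction.

*Step 2: long horizons.* We use a standard fact about value iteration, and prove it because we need uniformity. Suppose that under a stationary rule, each history reaches $CC$ in exactly $j$ steps along some path of probability at least $c$. Let $v$ and $h$ be the rule's average payoff and relative values. Suppose that with continuation values $h$ its action is better by at least $\delta>0$ at every history.

Put $e_n=V_n-nv-h$. Following the rule gives

$$
e_{n+j}\ge\min e_n+c\,[e_n(CC)-\min e_n].
$$

An optimal plan either follows the rule along the given path or loses $\delta$ somewhere on it. Hence

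$$
e_{n+j}\le\max e_n-c\min\{\delta,\max e_n-e_n(CC)\}.
$$

Every $j$ steps the range of $e_n$ thus falls by at least $c\min\{\delta,\text{range}\}$. Once the range is below $\delta$, the rule is strictly optimal. The required horizon depends only on $j,c,\delta$ and the range of $h$.

*Step 3: proof of (a).* The relative values of $\sigma$ solve (8) with $(J',P',Q')=(J,P,Q)$. Thus

$$
(1+2x-y)P=2+\ell-qQ,\qquad(1-z)Q=g+xP,
$$

and $P,Q>0$. We check the three kinds of history.

At $CC$ we have $\Delta=1-(2x-y)P-(1-x)Q$. Since

$$
(1-z)(2x-y)+x(1-x)\le x(3-x)-\tfrac34y\le\frac{x(3-x)}{1+2x}(1+2x-y),
$$

we get $(1-z)\Delta\ge F(x)-z\ge F(x+z)>0$.

At $DD$ we have $\Delta=1-xP-(1-y)Q$. With $t=x+y$,

$$
xP\le\frac{(2+\ell)t}{1+2t},\qquad gx\le t\le\frac{(2+\ell)t(1-t)}{1+2t}.
$$

So $(1-z)\Delta\ge1-z-(1-y)g-2xP\ge F(t)-z>0$. In particular $Q<4/3$.

At the other histories $1-p_H+x-y\ge\frac34(1+2x-y)$. So

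$$
\Delta\le1-(1-p_H+x-y)P\le1-\tfrac34\left(2-\tfrac13\right)<0.
$$

Step 2 with $j=2$, together with compactness of $\{d(p)\le\nu\}$ and Step 1, proves (a).

*Step 4: proof of (b).* We may take $p_\varnothing=0$. With the relative values of $\sigma$, the advantage of $C$ at $CC$ is $F(x)$, and

$$
\beta=1-\frac{(2+\ell)(1+x)}{1+2x}<0.
$$

At $x=x^*$ it follows that $\alpha>0$.

Let $\sigma'$ differ from $\sigma$ by playing $D$ at $CC$. At $x^*$ the two rules have the same relative values. So for $x$ near $x^*$, the actions of $\sigma'$ away from $CC$ are strictly best under its own relative values.

The difference $v_\sigma-v_{\sigma'}$ equals the advantage of $C$ at $CC$ under either rule's relative values, multiplied by the stationary probability of $CC$ under the other rule. Both advantages therefore have the sign of $F(x)$, which is negative just above $x^*$. Apply Step 2 to $\sigma'$ with $j=4$. ■

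## A.2 Rare Mistakes

**Lemma 4** *(a) Suppose $s$ leads to $s'\neq s$ at price $a$. Suppose that from $s'$, with probability at least $1/2$, the process avoids $s$ for $\varepsilon^{-b}$ matches, where $b>a+2$. Then $\pi_\varepsilon(s)\to0$.*

*(b) Let $s$ be absorbing, and let $s'$ result from $s$ by one match with $e\ge1$ mistakes. Then $s$ leads to $s'$ at price $e-1$. If $e\ge2$, and after any single mistake the mistake-free process returns to $s$ almost surely, the price is $e-2$.*

**Proof.** (a) Decompose at the last visit to $s$. This shows that an excursion from $s$ reaches $s'$ with probability at least $c\varepsilon^{a+2}$. So the mean return time $1/\pi_\varepsilon(s)$ is at least $c\varepsilon^{a+2-b}/2$.

(b) Let $j=1$ in the first case and $j=2$ in the second. An excursion from $s$ contains $j$ or more mistakes with probability $O(\varepsilon^j)$, and the other excursions have bounded mean length. For each $n\le\varepsilon^{-j}$, with probability bounded away from zero, the first $n$ excursions are of the latter kind and take $O(\varepsilon^{-j})$ matches. The next one starts with the required match with probability at least $c\varepsilon^e$. Sum these disjoint events over $n$. ■

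Let $L=\lceil\varepsilon^{-3}\rceil$ and $M=\lceil\varepsilon^{-1/\rho}\rceil$. Suppose decisions are sorted into at most $B$ disjoint *streams*, each decision being assigned before it is known whether it is a mistake. A *segment* is a set of at most $M$ consecutive decisions of one stream.

**Lemma 5** *Fix $B$ and $0<a<b<1$. For large $K$, with probability tending to one, the following hold during the first $\varepsilon^{-a\rho}$ matches.*

*(i) Any $B$ segments that lie within $3L$ consecutive matches contain fewer than $b\rho$ mistakes in all.*

*(ii) Every list receives at least $m$ entries in any $L$ consecutive matches.*

**Proof.** From a given match onwards, the successive mistake indicators of the streams are independent with mean $\varepsilon$. There are $O(L^B)$ choices of starting positions for the segments. For each choice, the probability of at least $b\rho$ mistakes is at most $(BM\varepsilon)^{\lceil b\rho\rceil}=O(\varepsilon^{b\rho-1})$. So (i) fails with probability $O(\varepsilon^{(b-a)\rho-3B-1})$, which tends to zero for large $K$.

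Each match adds an entry to a given list with conditional probability at least $c\varepsilon^2$. So (ii) fails with probability exponentially small in $1/\varepsilon$. ■

We say that something happened *lately* if it happened in the current match or the preceding $L$. By (ii), every entry not inherited from the initial state was added lately.

## A.3 Proof of Proposition 1

Identify $C$ with $1$ and $D$ with $0$. A value is *secure* in a list if it fills at least half of it, or occurs $\rho$ times among its last $m/4$ entries.

A secure value can be drawn as a pure sample until the list has received more than $m/4$ entries contrary to it. In the first case, its count falls only when a contrary entry is added. In the second, by the time one of the $\rho$ entries is dropped, $3m/4$ new entries have been added, and at least $m/2$ of them agree with it. Steps 1–4 add $O(\rho)$ contrary entries to any list, except where noted, so the samples we prescribe are available.

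We also prove the following addendum.

(∗) *If some agent has $0$ secure at $CD$, and either $0$ secure at $CC$ or $1$ secure at $DC$, then the state leads to $s_{\rm def}$ at price $\eta\rho$.*

**Step 1: enlarging the set of available beliefs.** For $H\ne\varnothing$, let $S_i(H)$ initially be the set of secure values in agent $i$'s list $H$. Her *stock* is the set of pure beliefs with coordinates in these sets.

Take two opponents. At each of the four action profiles, give each of them an action that is optimal at horizon $k$ under some belief in her stock. This defines a map on profiles.

Any cycle of this map can be traversed $\rho$ times in $O(\rho/T)$ matches. We enter the cycle with at most two mistakes in the first round of each match and follow it while the horizon is $k$. The actions observed along the cycle then become secure, and we add them to the sets $S_i(H)$.

After at most $8N$ enlargements no cycle adds anything, and we call the stocks *closed*. This takes $O(\rho)$ rounds and $O(\rho/T)$ mistakes.

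**Step 2: the structure of closed stocks.** We show that one of the following holds:

- **(A)** Every stock contains a calm belief.
- **(B)** Every stock contains $1001$, and this belief is trusting.
- **(C)** Every stock contains $1100$, which is not calm, and $S_i(CD)=\{1\}$, $S_i(DC)=\{0\}$ for all $i$.

All actions in this step are taken at horizon $k$. Say that an agent can *resist* if her stock lets her defect at both $DD$ and $DC$. A calm agent can resist.

*Case 1: some agent $j$ can resist.* Let her do so against any opponent $i$. Agent $i$ can defect at $CD$. Indeed, if she cooperates there, then $CD$ is a fixed point, so $0\in S_i(CD)$ and Lemma 1(a) applies.

Hence $DD$ lies on a cycle, and $0\in S_i(DD)$. If a belief of $i$ with $p_{DD}=0$ is not calm, then $DD\to CD\to DD$ is a cycle, so $0\in S_i(CD)$. Either way $i$ has a calm belief. She can then resist in turn, which gives (A).

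*Case 2: nobody can resist, and $1\in S_j(DD)$ for some $j$.* No belief is calm, so $0\in S_i(DD)$ implies $S_i(CD)=\{1\}$. By Lemma 1(b), every belief with $p_{DD}=1$ makes its holder defect at $DC$. Since she cannot resist, every such belief is trusting.

Let $j$ use one, so that she cooperates at $DD$ and $CC$ and defects at $DC$. Suppose an opponent $i$ has $0\in S_i(DD)$. Then $1\in S_i(CC)$, because with $p_{CC}=p_{DD}=0$ she would cooperate at $CC$ and make it a fixed point. So she holds $1100$ or $1110$.

- With $1100$ she cooperates at $CD$ while $j$ defects. This gives $0\in S_i(CD)$, a contradiction.
- With $1110$ she cooperates at $DD$ and defects at $CC$ and $DC$. As in Case 1, $j$ can then defect at her history $CD$. This puts $DD$ on a cycle, so $1\in S_i(DD)$. But $1111$ lets $i$ resist, a contradiction.

So $S_i(DD)=\{1\}$, and $i$ holds $1001$ or $1101$. With $1101$ she cooperates at $CD$ while $j$ defects, so she holds $1001$ as well. Exchanging roles gives (B).

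*Case 3: nobody can resist, and $S_i(DD)=\{0\}$ for all $i$.* Then every $S_i(CD)=\{1\}$. Give each agent the largest $p_{CC}$ and $z$ in her stock, and let her cooperate whenever she expects $D$. Take any pair and any cycle of their map. Both cooperate at $DD$, so by closedness the cycle does not contain $DD$.

Suppose the cycle contains one agent's history $DC$. She cooperates there, since otherwise $0$ would be in her opponent's set at $CD$. So her set at $DC$ is $\{0\}$, and her opponent must defect there. The next profile is the opponent's $DC$, where the same reasoning applies.

Thus both have $z=0$ and defect when they expect $C$. By Lemma 1(d), both have $p_{CC}=0$. But then both cooperate at $CC$, so $1$ is in their sets at $CC$. This contradicts our choice of beliefs.

The cycle is therefore the fixed point $CC$. This forces $p_{CC}=1$ and then $z=0$, which gives (C).

**Free departures.** The remaining steps use one device. Suppose every agent has a pure belief under which she can follow a path $\omega\in\{\omega_{\rm def},\omega_{\rm grim},\omega_{\rm tat}\}$. Let everyone play $m$ matches along $\omega$.

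If the resulting state is not absorbing, some agent has a sample with which she can leave $\omega$ in a round $t<T$. We let her do so, and call this a *voluntary* departure. If the state is absorbing, Lemma 4(b) lets an agent of our choice leave $\omega$ by mistake in round $T-2$.

In both cases exactly one agent departs, at price zero. We finish the match with the pure beliefs, and can then repeat the procedure. If $\omega$ is cooperative, every sample at the moment of departure has $p_{CC}\ge1-O(1/K)$. By compactness, Lemma 1(d) remains valid for these samples.

**Step 3: leaving (C).** With beliefs $1100$ everyone can follow $\omega_{\rm grim}$, whichever pure value of $p_\varnothing$ she draws. After a departure, the agent at $CD$ keeps cooperating until the last round, so the history $DD$ does not occur.

Each visit to an asymmetric history therefore adds a $C$ to a $DC$ list or, in the last round, a $D$ to a $CD$ list. Repeat departures until there have been $4N\rho$ such visits. Then $1$ is secure in some $DC$ list or $0$ is secure in some $CD$ list.

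Add this value to the stock, and reset every $S_i(CC)$ to its majority value $1$. Repeat Step 1. The new closed stocks cannot satisfy (C), so they satisfy (A) or (B).

**Step 4: the first round.** In case (B), give everyone $1001$.

In case (A), give everyone a calm belief, with $q=0$ if possible. This belief cannot be $1100$: its holder would cooperate at $CD$ against a resisting opponent, so closedness would allow $q=0$. It is therefore either $1000$ or not trusting. In the latter case its holder always defects.

Under the hypothesis of (∗), the agent concerned can resist. So (A) holds, and we give her a belief that is not trusting.

Suppose some agent's belief is not trusting, or $0$ is secure in her list $\varnothing$. She can defect in round 1. Let her do so $\rho$ times against each member of the other class, and let one of them do the same against each member of her class. Now $0$ is secure in every list $\varnothing$. Everyone can follow $\omega_{\rm def}$ in case (A), and $\omega_{\rm tat}$ in case (B).

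If there is no such agent, everyone can follow $\omega_{\rm grim}$.

**Step 5: the other lists.** We now repeat free departures from the path just obtained. Call a list *clean* if it contains only $D$.

*The path $\omega_{\rm tat}$.* The lists $CD$ and $DC$ receive only $D$'s. By Lemma 1(a), a voluntary departure in round 1 requires an unclean $CD$ list. By Lemma 1(d), a later one requires an unclean $DC$ list. In each case the departure adds an entry to that list.

So there are finitely many voluntary departures. The departures of our choice then clean all $CD$ and $DC$ lists, and we reach $s_{\rm tat}$.

*The path $\omega_{\rm grim}$.* In case (B) we let agents use whichever of $1000$ and $1001$ is available, since both are trusting. Again the lists $CD$ and $DC$ receive only $D$'s.

By Lemma 1(d), a voluntary departure requires either an unclean $DC$ list, or $g\ge1$, a horizon of at least 3 and an unclean $DD$ list. The second possibility arises only in case (A), where the $DD$ lists also receive only $D$'s. The departure adds an entry to the list concerned, so there are finitely many voluntary departures.

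A departure in round $T-2$ adds a last-round $D$ to both players' $DD$ lists. Departures of our choice therefore clean all $CD$, $DC$ and $DD$ lists, and we reach $s_{\rm grim}$.

*The path $\omega_{\rm def}$.* An agent whose belief has $q=1$ or $z=1$ changes that coordinate to $0$ once the list has received $\rho$ $D$'s. Her belief stays calm. This is clear if $q=0$ afterwards. Otherwise she had $q=z=1$, so that $V_{k-1}(CD)$ had its largest possible value.

Calm agents defect at $DC$, so the $CD$ lists receive only $D$'s. Each agent cooperates at $CD$ at most $\rho$ times, so the $DC$ lists receive $O(\rho)$ $C$'s in all. A voluntary departure requires an unclean $CD$ list and adds an entry to it. As before, we reach a state in which all lists except $CC$ are clean.

Such a state is absorbing. After a single mistake, every agent has $q=0$ and $p_H\le1/\rho$ for $H\ne CC$. By Lemma 1(a) and compactness everyone keeps defecting, and the process returns to the state. By Lemma 4(b), a simultaneous mistake of both players in round $T-1$ has price zero. It adds a $D$ to their $CC$ lists. Repeating this yields $s_{\rm def}$.

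Only Step 1 had a positive price, namely $O(\rho/T)\le\eta\rho$. Case (B) is impossible if $g\ge1$ and $k\ge3$. ■

## A.4 Transitions Between the Three States

Call an entry *false* if it disagrees with the belief $1001$, $p_\varnothing=0$.

**Lemma 6** *Fix $\eta>0$. The following hold for large $K$.*

*(a) $s_{\rm grim}$ leads to $s_{\rm def}$ at price $(q_0+\eta)\rho$.*

*(b) Let $g<1$ and $0<x<1$. Suppose $D$ is strictly optimal at $CC$ at horizon $k$ when $(p_{CC},q,z,p_{DD})=(1-x,0,0,1)$. Then every state in which each agent has fewer than $\rho$ false entries leads to $s_{\rm def}$ at price $(x+\eta)\rho$.*

*(c) Let $g<1$, $0<\theta<1/2$ and $\psi(\theta)>0$. Then $s_{\rm def}$ leads to $s_{\rm tat}$ at price $\big(\theta+\frac{2N\theta}{k-1}+\eta\big)\rho$.*

**Proof.** Let 1 and 2 be agents from opposite classes.

(a) Let agent 2 err in rounds $T-1$ and $T$ against agent 1. This adds a $C$ to 1's list $CD$. Then restore the $CC$ lists by playing $\omega_{\rm grim}$. By Lemma 1(d) the new state is absorbing. By Lemma 4(b), $\lceil q_0\rho\rceil$ repetitions have price $\lceil q_0\rho\rceil$.

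Agent 1 can now draw $(p_{CC},q,z,p_{DD})=(1,q,0,0)$ with $q\ge q_0$. With this belief $C$ is optimal at $CD$ at horizon $k$. If the belief is not calm, then $\beta_{k-1}\ge0$ and $\alpha_{k-1}>0$ by Lemma 1(c,d). If it is calm, then $V_{k-1}(DC)=V_{k-1}(DD)=0$. In that case $\alpha_{k-1}\ge1$ and $\beta_{k-1}\ge Gq-\ell$, so $\Delta\ge\varphi(q)\ge0$.

Let agent 2 err in round 1 of $O(\rho/T)$ matches and then defect, while agent 1 keeps cooperating. This makes $1$ secure in 2's list $DC$. Apply (∗).

(b) Both agents can follow $\sigma$. Let agent 2 err $\lceil x\rho\rceil$ times at $CC$, within $O(\rho)$ rounds. Agent 1 now has a sample with which she defects at $CC$. Let her use it at $CC$ only, $\rho$ times. This takes $O(\rho)$ rounds, so the sample remains available. It makes $0$ secure in 2's list $CC$. Apply (∗).

(c) Note that $\psi(\theta)>0$ implies $\kappa<\theta$. We first place $\lceil\theta\rho\rceil$ $C$'s in 1's list $CD$, and $\lceil\kappa\rho/(k-1)\rceil$ in every other agent's list $CD$. One such entry is added when the agent cooperates in round $T-1$ and her opponent errs in round $T$. Afterwards we clean the $DD$ lists by playing $\omega_{\rm def}$.

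While every count is below $\kappa\rho$, the state is absorbing by Lemma 2(a), and each entry has price 1. Add all these entries first. At most one further entry per agent has price 2. Agent 1's remaining entries have price 1, because she can now cooperate in round $T-1$ intentionally. The total is within the stated price.

The rest has price zero. It adds $O(\rho)$ entries to the lists $CC$, $CD$, $DC$, and $O(\rho)$ $C$'s to the other lists. So the samples acquired in those three lists remain available. So does the belief $0000$, with which anyone can defect at any time.

1. Agent 1 uses $(0,q,0,0)$ with $q=\lceil\theta\rho\rceil/\rho$. By Lemma 1(c), she can cooperate at $DD$, $CC$ and $DC$ at every horizon $r\ge2$. At $CD$ with horizon 2, her advantage of cooperating is $\psi(q)>0$. Let her cooperate in rounds $T-2$ and $T-1$ of $\rho$ matches against each opponent, who defects. Each opponent can now draw $z=1$.

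2. Any agent who can draw $z=1$ can use $(0,q,1,0)$ with $q\ge\kappa/(k-1)$. Then $V_{k-1}(CD)\ge q(k-1)G\ge\ell$, so she can cooperate at $DD$ and $CC$ at horizon $k$.

3. Let agents 1 and 2 run through the profiles $CC,CC,DD,DC,CD,DD$, written from 1's point of view, $\rho$ times. Agent 2 can now draw $1100$, with which she cooperates at $CD$. Let her do so $\rho$ times against each member of 1's class. Now every agent can draw $z=1$.

4. Pair off all agents, and let each pair run through $CC,CC,DD$ $\rho$ times. This makes $1$ secure at $CC$ and $DD$, while $0$ is secure in the other lists.

Everyone can now draw $1001$ with $p_\varnothing=0$. Step 5 of A.3 leads to $s_{\rm tat}$. ■

## A.5 Persistence

**Lemma 7** *Let $\nu$ be safe and $0<a<\nu$. For large $K$, starting from $s_{\rm tat}$, with probability tending to one every agent has fewer than $\nu\rho$ false entries throughout the first $\varepsilon^{-a\rho}$ matches.*

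**Proof.** By compactness there is $c>0$ such that $\sigma$ is strictly optimal at all horizons $2,\dots,k$ whenever $d(p)\le\nu$ and $x\le c$.

Fix $b\in(a,\nu)$. For each agent $i$, sort both players' decisions in her matches into five streams according to her history. Apply Lemma 5 to each of these sortings, with $B=5+\lceil2/c\rceil$. We may regard the initial state as having been preceded by mistake-free matches.

Call a match *shaken* once the $CC$ list of one of its players holds at least $c\rho/2$ mistakes during it. We show by induction over rounds that intended play follows $\sigma$, except in last rounds and in the last $k$ rounds of shaken matches. Suppose this has held so far, and consider agent $i$.

The mistakes recorded in her lists, together with all mistakes in her last $2m$ matches, lie in five segments. So there are fewer than $b\rho$ of them. Every mistake-free match visits $DD$, so her $DD$ list comes from those $2m$ matches.

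Under $\sigma$, a mistake keeps play away from $CC$ for at most two rounds. A match with fewer than $T/8$ mistakes therefore visits $CC$ at least $T/2$ times. At most $8\rho/T$ of her last $2m$ matches have more mistakes than that. So her $CC$ list comes from her last $n=\lceil12m/T\rceil$ matches.

Her own list has lately shaken at most $(n+1)\lceil2/c\rceil$ matches. Otherwise we could find $\lceil2/c\rceil$ disjoint segments with $c\rho/2$ mistakes each. Summing over agents, $O(m/T)$ matches have been shaken lately.

Her false entries are of four kinds:

1. Mistakes.
2. Entries from the last $k$ rounds of shaken matches.
3. Last-round entries at $CC$.
4. Last-round entries at $DD$ from unshaken matches.

There are $O(m/T)$ entries of kinds 2 and 3. A match that produces kind 4 either has at least $T/8$ mistakes or has a mistake at $CC$. Such a mistake is not itself in her lists unless the match is among her last $n$. Kinds 1 and 4 together therefore number at most $b\rho+O(m/T)$.

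Since $m/T\le\rho/K$, she has fewer than $\nu\rho$ false entries, and she follows $\sigma$ at horizon $k$. In an unshaken match her $CC$ list has at most $c\rho/2+O(m/T)\le c\rho$ false entries. She then follows $\sigma$ at all horizons $r\ge2$. ■

**Lemma 8** *Let $0<a<\nu$. For large $K$, starting from $s_{\rm def}$, the following hold throughout the first $\varepsilon^{-a\rho}$ matches with probability tending to one.*

*(a) If $\nu\le\nu_0$ or $\nu\le\min\{\kappa,1/2\}$, every agent's lists contain fewer than $\nu\rho$ $C$'s in all.*

*(b) If $\nu<0.3(1-g)$ and $\psi(\nu)<0$, every $CC$ list contains fewer than $\rho$ $C$'s.*

**Proof.** (a) Use one stream for each list. By Lemma 5, each agent's lists contain fewer than $\nu\rho$ mistakes. By Lemma 2(a) and induction, nobody ever intends $C$.

(b) By (a) we may assume $\kappa<\nu$. The inequality $\psi(\nu)<0$ says that $\nu-\kappa<\gamma\nu/(1-\nu)$. Also $\nu\le(1-g)/(2+g)$, which implies $(1-\nu)^2\ge\gamma(2-\nu)$. Together these give

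$$
\nu<\kappa(2-\nu),\qquad \nu-\kappa<\min\{\kappa,\gamma\}.\tag{9}
$$

Since $G\nu<1/3$, Lemma 2(b) applies. Now one agent may start to cooperate intentionally. We show that she cannot recruit a second.

*Definitions.* Call agent $j$ *hopeful* if she can draw samples satisfying (6). This depends only on her lists $CD$ and $DC$. If she is hopeful and has fewer than $\nu\rho$ $C$'s in all, then $q\ge\kappa(1-z)$ for those samples. So these two lists hold at least $\kappa\rho$ $C$'s, and her $CD$ list holds at least $\kappa(1-\nu)\rho$.

Call a round of $j$ *exposed* if she is hopeful in it or her history is $CC$, $CD$ or $DC$.

Call $j$ *alone* if she has fewer than $\nu\rho$ $C$'s in all, and every other agent has fewer than $(\nu-\kappa)\rho$ $C$'s in her lists $CC,CD,DC$. By (9) and Lemma 2(a), those other agents intend $D$.

*The good event.* Sort the decisions of each agent's opponents by her history. At $\varnothing$ and $DD$, sort them further by whether she is hopeful. This gives seven streams per agent, five of which make up her exposed rounds. Apply Lemma 5 with $B=14N$ and $b\in(a,\nu)$.

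We need one more property. Consider the matches of $j$ that start with $j$ alone and contain an exposed round. Given the past, each such match includes a visit of $j$ to $CD$ with probability bounded away from zero:

- If she is hopeful at the start, she can draw $p_\varnothing=p_{DD}=0$ and cooperate in round 1, by Lemma 1(c).
- If she is not, an exposed round requires a mistake, which has probability at most $2T\varepsilon$. A visit to $CD$ has probability at least $\varepsilon(1-\varepsilon)$.

So, except with probability exponentially small in $M$, the following also holds.

(iii) Any $\lfloor M/(2T)\rfloor$ consecutive matches of this kind include at least $m$ visits of $j$ to $CD$.

*The induction.* Treat the two decisions of a round as taken in turn. We prove two statements for every agent $i$ at every time.

- **(I)** If no other agent has lately intended $C$, then all $C$'s in $i$'s lists are mistakes, and there are fewer than $b\rho$.
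- **(II)** If another agent has lately intended $C$, then $i$ has fewer than $(\nu-\kappa)\rho$ $C$'s in her lists $CC,CD,DC$.

Statement (I) follows from Lemma 5. Suppose (II) has held so far. Then anyone who intended $C$ did so in situation (I). By Lemma 2(b), she was hopeful and was not at $CD$. Moreover, no two agents have intended $C$ within $L$ matches of each other.

Let $j\neq i$ have lately intended $C$, first at time $t_0$ and last at time $t_1$. Between these times $j$ is alone. At $t_0$ her lists $CD$ and $DC$ hold a set $\Sigma$ of at least $\kappa\rho$ mistakes. At $t_1$ her $CD$ list holds at least $\kappa(1-\nu)\rho$ mistakes.

By (9) and Lemma 5(i), these two sets of mistakes cannot be disjoint. So $j$ visits $CD$ fewer than $m$ times between $t_0$ and $t_1$. By (iii), she has at most $M$ exposed rounds in this interval, and they lie in five segments.

Now take a $C$ in one of $i$'s lists $CC,CD,DC$ that is not a mistake. It was intended by $j$, at her history $CC$ or $DC$. So $i$ played $C$ in the preceding round, necessarily by mistake. That round was exposed for $j$, because an entry at $\varnothing$ or $DD$ cannot make her hopeful.

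All but at most one of these preceding mistakes occur between $t_0$ and $t_1$, and hence lie outside $\Sigma$. They are also distinct from the mistakes in $i$'s own lists, which belong to $i$'s streams.

The set $\Sigma$, these preceding mistakes, and the mistakes in $i$'s three lists lie in ten segments. So $i$'s three lists contain at most $1+(b-\kappa)\rho<(\nu-\kappa)\rho$ $C$'s. This proves (II). Statements (I) and (II) together give the lemma. ■

## A.6 Proofs of the Theorems

Let $X_{\rm def}$ be the set of states in which every agent has fewer than $\nu_0\rho$ $C$'s. By Lemma 2(a), a mistake-free match from such a state follows $\omega_{\rm def}$. By (∗), each such state leads to $s_{\rm def}$ at price $\eta\rho$.

Suppose $g<1$ or $k=2$. By Lemma 1(a,d) and continuity, there is $\nu_1\in(0,1)$ such that $\sigma$ is strictly optimal at all horizons $2,\dots,k$ whenever $d(p)\le\nu_1$. In particular $\nu_1$ is safe. Let $X_{\rm tat}$ be the set of states in which every agent has fewer than $\nu_1\rho$ false entries. A mistake-free match from such a state follows $\omega_{\rm tat}$. If $g\ge1$ and $k\ge3$, let $X_{\rm tat}$ be empty.

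In each proof below we take $\eta$ small and then $K$ large.

**Proof of Theorem 1**

Let $s\notin X_{\rm def}\cup X_{\rm tat}$. By Proposition 1 and Lemma 6(a), $s$ leads either to $s_{\rm def}$ at price $(q_0+2\eta)\rho$ or to $s_{\rm tat}$ at price $\eta\rho$. The first alternative always holds if $g\ge1$ and $k\ge3$.

By Lemma 8(a), with high probability the process started at $s_{\rm def}$ stays in $X_{\rm def}$ for $\varepsilon^{-a\rho}$ matches, where $a\in(q_0,\nu_0)$. By Lemma 7, with high probability the process started at $s_{\rm tat}$ stays in $X_{\rm tat}$ for $\varepsilon^{-\nu_1\rho/2}$ matches. In both cases Lemma 4(a) gives $\pi_\varepsilon(s)\to0$. Hence

$$
\pi_\varepsilon(X_{\rm def}\cup X_{\rm tat})\to1,\tag{10}
$$

which proves the theorem. ■

**Proof of Theorem 2**

(i) There is $\theta\in(0,\min\{x^*,1/4\})$ with $\psi(\theta)>0$. If $x^*\le1/4$, this follows by continuity. Otherwise $F(1/4)=(2-18g-11\ell)/24>0$, so $\psi(1/4)=(3-g-12\ell)/16>0$, and continuity applies again. Note that $\ell<G\theta<1/2$.

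Choose $\theta<a<\nu<\min\{x^*,1/4\}$. For large $k$, $\nu$ is safe by Lemma 3(a), and $\theta+2N\theta/(k-1)<a$.

By Lemma 6(c), every state in $X_{\rm def}$ leads to $s_{\rm tat}$ at a price below $a\rho-2$. By Lemma 7, with high probability the process then avoids $X_{\rm def}$ for $\varepsilon^{-a\rho}$ matches. Lemma 4(a) and (10) give $\pi_\varepsilon(X_{\rm tat})\to1$.

(ii) Choose $x^*<x<a<\nu<0.3(1-g)$ with $\psi(\nu)<0$ and with $x$ as in Lemma 3(b).

For large $k$, Lemma 6(b) shows that every state in $X_{\rm tat}$ leads to $s_{\rm def}$ at a price below $a\rho-2$. By Lemma 8(b), with high probability the process then avoids $X_{\rm tat}$ for $\varepsilon^{-a\rho}$ matches. Lemma 4(a) and (10) give $\pi_\varepsilon(X_{\rm def})\to1$. ■

**Proof of Theorem 3**

At $d(p)=0$ the rule $\sigma$ remains strictly optimal at all horizons $r\ge2$ when $\ell=0$, since $V_n(DD)-V_n(CD)\ge1$ for $n\ge1$ and $g<1$. So one value of $\nu_1$ works for all small $\ell$.

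Choose $\theta>0$ with $(1+2N)\theta<\nu_1$. Then $\theta<1/2$, and $\psi(\theta)=\theta(1-G\theta)-\ell(1-\theta)$ is positive for small $\ell$. Lemmas 6(c), 7 and 4(a), together with (10), give $\pi_\varepsilon(X_{\rm tat})\to1$.

Now let $\ell>4kG$. If $p_{CC}=3/4$, cooperating at $CC$ yields at most $kG-\ell/4<0$. So Lemma 6(b) applies with $x=1/4$. Since $\kappa>1/2$, Lemma 8(a) applies with $\nu=1/2$. Lemma 4(a) and (10) give $\pi_\varepsilon(X_{\rm def})\to1$. ■
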